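# On stochastic approximation in continuous time with a delay in the loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

The input $x(\cdot)$ of a system $dy=f(t,x)\,dt+dW$ is to be steered to the unknown root $\alpha\in\mathbb R^N$ of a function $f$ that satisfies the Robbins–Monro sign condition uniformly in time. With instantaneous feedback this can be done however fast the Lipschitz constant of $f(t,\cdot)$ grows. We ask what remains possible when the output reaches the controller after a delay $h>0$. Let the Lipschitz constant be $O(K(t))$, where $K$ is known, non-decreasing and log-convex. We prove that some feedback, nonlinear and randomized if need be, gives convergence with probability one for all such $f$ if and only if

$$\int_1^\infty K(t)^{-(N-1)h/(2t)}\,dt=\infty .$$

This is a Denjoy–Carleman condition. When it fails, the root cannot even be estimated consistently. For $N\ge2$ and $K(t)=(1+t)^{\gamma t}$, the largest tolerable delay is exactly $2/((N-1)\gamma)$.

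**Key words:** Stochastic approximation, delayed feedback, Carleman's inequality, cutting planes.

## 1. Introduction

A stochastic approximation procedure uses noisy values of a function to drive an input towards a zero of that function. The idea is due to Robbins and Monro [9]. Sen and Athreya [11] gave a continuous-time version in which the output is an Ito process and the input is fed back from it by $dx=-g(t)\,dy$.

Their theorem has a notable feature. The Lipschitz constant of $f(t,\cdot)$ may grow at any rate, and the gain $g$ need not take account of it. Their loop, however, is instantaneous. Suppose it is replaced by $dx(t)=-g(t-h)\,dy(t-h)$, with $g(t)=1/(1+t)$ and $f(t,x)=c(1+t)x$. The mean input then obeys $u'(t)=-cu(t-h)$, which is unstable once $ch>\pi/2$. Is this a defect of linear feedback, or does every procedure need an instantaneous loop?

In this paper we answer the question exactly for log-convex bounds on the Lipschitz constant. Suitable feedback withstands any fixed delay under exponential growth. In two or more dimensions, however, no feedback withstands any positive delay under growth such as $e^{t^2}$. The boundary lies at factorial growth.

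The obstruction is easy to describe. A function with Lipschitz constant $K(t)$ can confine all information about one coordinate of $\alpha$ to a tube of radius $K(t)^{-1/2}$. A delayed loop knows only the wider tube of time $t-h$. It therefore spends a fraction of about $(K(t-h)/K(t))^{(N-1)/2}$ of its time in the present tube. If these fractions are integrable, it collects only a finite amount of information. Most of our work goes into the converse, which must hold however slowly the integral diverges.

Delays in stochastic approximation have been studied extensively since Tsitsiklis, Bertsekas and Athans [12]; see also [1, 8]. The closest result we know is that of Zhou et al. [14], who prove almost sure convergence under a sign condition even for polynomially growing delays. These papers analyse particular recursions, with a Lipschitz constant that does not grow in time. They allow more general delays and noise than we do, but do not determine the limits of all feedback laws. Questions of that kind were introduced for stabilization by Xie and Guo [13]. For a fixed function observed without noise, Anagnostides et al. [2] solve variational inequalities under a sign condition at a cost polynomial in the logarithm of the Lipschitz constant. We know of no earlier necessary and sufficient condition for the problem treated here.

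Several devices in the proofs are borrowed. Measuring progress by volume comes from cutting-plane methods, and forming a certificate from a weighted sum of observations is in the spirit of Nemirovski, Onn and Rothblum [7]. Bubeck and Mikulincer [3] trap stationary points by searching hyperplanes. We also use Gaussian data fission [6], the expanding truncations of Chen and Zhu (see [5]), and an inequality of Rogers and Shephard [10].

## 2. The problem and results

Let $K:[0,\infty)\to[1,\infty)$ be a known non-decreasing function with $K(0)=1$ and $\log K$ convex. Let $\mathcal F(K)$ be the class of Borel functions $f:[0,\infty)\times\mathbb R^N\to\mathbb R^N$ with the following properties.

(1) For some unknown constant $C_f$, and all $t,x_1,x_2$,
$$\|f(t,x_1)-f(t,x_2)\|\le C_fK(t)\|x_1-x_2\|.$$

(2) There is an unknown $\alpha\in\mathbb R^N$ with $f(t,\alpha)=0$ for all $t$.

(3) For each $\varepsilon\in(0,1)$,
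$$\inf\{(x-\alpha)^Tf(t,x):\ t\ge0,\ \varepsilon\le\|x-\alpha\|\le1/\varepsilon\}>0 .$$

The union of these classes over all $K$ is the class considered in [11]. Input and output are related by

$$dy(t)=f(t,x(t))\,dt+dW(t),\qquad y(0)=0,\tag{4}$$

where $W$ is a standard Wiener process in $\mathbb R^N$.

A *loop with delay $h$* is a rule giving a locally bounded input $x(t)$ as a measurable function of $t$, of $\{y(s):s\le t-h\}$, and of a random element $U$ independent of $W$. The rule may depend on $K$ but not on $f$. With such a rule, (4) has a unique solution, obtained on successive intervals of length $h$.

For $h=0$, the loop of [11] with $g(t)=1/(1+t)$ gives $x(t)\to\alpha$ almost surely, whatever $K$ is. For $h>0$ the relevant condition is

$$\int_1^\infty K(t)^{-(N-1)h/(2t)}\,dt=\infty .\tag{5}$$

Theorem 1 shows that (5) is sufficient, and Theorem 2 shows that it is necessary.

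**Theorem 1:** Let $h>0$ and suppose (5) holds. Then there is a loop with delay $h$, with piecewise constant input, such that $x(t)\to\alpha$ with probability one for every $f\in\mathcal F(K)$.

**Theorem 2:** Let $h>0$ and suppose (5) fails. Take any loop with delay $h$, and any estimates $\hat\alpha(t)$ that are measurable functions of $U$ and the output. Then for each $\eta>0$ there is an $f\in\mathcal F(K)$ such that

$$\liminf_{t\to\infty}P\big(\|\hat\alpha(t)-\alpha\|<1/2\big)<\eta .$$

In particular, for some $f\in\mathcal F(K)$ we have $P(x(t)\to\alpha)<\eta$.

*Remark:* Condition (5) holds for every $h$ if $N=1$ or if $\log K(t)=o(t\log t)$. It fails for every $h>0$ if $N\ge2$ and $K(t)=e^{t^2}$. For $K(t)=(1+t)^{\gamma t}$, $\gamma>0$, it holds exactly when $(N-1)\gamma h\le2$.

*Remark:* Put $M_k=K(kh)^{(N-1)/2}$. Then (5) says that $\sum M_k^{-1/k}=\infty$. This is the Denjoy–Carleman criterion for quasi-analyticity of the class with derivative bounds $M_k$ [4]. We use Carleman's inequality, but nothing else from that theory.

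## 3. Proofs

Replacing $y(t)$ by $h^{-1/2}y(ht)$ replaces $f(t,x)$ by $h^{1/2}f(ht,x)$ and $K(t)$ by $K(ht)$. We may therefore take $h=1$. Put

$$d=N-1,\qquad p_k=\big(K(k-1)/K(k)\big)^{d/2}\quad(k\ge1).$$

The $p_k$ are non-increasing, lie in $(0,1]$, and satisfy $p_1\cdots p_k=K(k)^{-d/2}$. By Lemma 1 of the Appendix, (5) is equivalent to

$$\sum_k p_k=\infty .\tag{6}$$

Each procedure below uses fresh randomization. Ties and impossible choices are resolved by fixed measurable rules.

### (a) Proof of Theorem 1

A *$j$-plate* is a closed $j$-dimensional cube in $\mathbb R^N$ with side at most 2 and edges parallel to the axes. A 0-plate is a point. For $R\ge1$, call $f$ *$R$-regular at* a plate $F$ if $C_f\le R$ and

$$\|x-\alpha\|\le R,\qquad (x-\alpha)^Tf(t,x)\ge1/R\tag{7}$$

for all $t$ and all $x$ within distance $1/R$ of $F$. The main step is to separate the root from a plate.

**Proposition 1:** Assume (6), and let $R\ge1$, $\eta>0$ and $t_0\ge0$. There is a finite $t_1>t_0$ with the following property. For each $d$-plate $F$ there is a loop with delay 1 on $[t_0,t_1]$, whose input is piecewise constant and within $1/R$ of $F$, which yields by time $t_1$ a closed convex set $H$ such that

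$$P(\alpha\in H,\ H\cap F=\emptyset)\ge1-\eta$$

whenever $f$ is $R$-regular at $F$. The loop uses only increments of the output after $t_0$.

The proof is given in (c). Granting it, we construct the required loop in stages.

Let $X_1=0$ and $r_k=k^{-1/2}$. In stage $k$, apply Proposition 1 in turn to the $2N$ faces of the cube $X_k+[-r_k,r_k]^N$, with $R=k$ and $\eta=k^{-2}$. Let $H_k$ be the intersection of the $2N$ sets obtained. We may assume that each stage lasts at least one unit of time.

If $H_k$ is non-empty and at distance at least $r_k$ from $X_k$, obtain $X_k'$ by moving from $X_k$ a distance $r_k$ towards the nearest point of $H_k$. Otherwise put $X_k'=X_k$. If $\|X_k'\|$ exceeds one plus the number of earlier resets, *reset* by putting $X_{k+1}=0$. Otherwise put $X_{k+1}=X_k'$.

Fix $f\in\mathcal F(K)$. By the Borel–Cantelli lemma, almost surely the following holds for all large $k$: if $f$ is $k$-regular at all the faces, then $H_k$ contains $\alpha$ and misses the boundary of the cube. We work on this event.

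Fix $\varepsilon\in(0,1)$. Suppose $k$ is large and $\varepsilon\le\|X_k-\alpha\|\le1/\varepsilon$. Then $\alpha$ is outside the cube, and by (3), $f$ is $k$-regular at all the faces. The convex set $H_k$ therefore misses the whole cube. If $e$ is the unit vector from $X_k$ towards the nearest point of $H_k$, then $e^T(\alpha-X_k)\ge r_k$. Thus, for all large $k$,

$$\varepsilon\le\|X_k-\alpha\|\le1/\varepsilon\quad\Longrightarrow\quad\|X_k'-\alpha\|^2\le\|X_k-\alpha\|^2-r_k^2 .\tag{8}$$

Also $\|X_k'-X_k\|\le r_k\le1$ always. It follows that after a sufficiently late reset the sequence never leaves the ball of radius $\|\alpha\|+2$ about $\alpha$. Hence there are finitely many resets, and $(X_k)$ is bounded.

Now take $\varepsilon$ so small that $\|X_k-\alpha\|\le1/\varepsilon$ for all $k$. Since $\sum r_k^2=\infty$, (8) forces $\|X_k-\alpha\|<\varepsilon$ for arbitrarily large $k$. After a late visit of this kind, (8) keeps the distance below $2\varepsilon$. So $X_k\to\alpha$. During stage $k$ the input is within $\sqrt N r_k+1/k$ of $X_k$, and therefore $x(t)\to\alpha$. ∎

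### (b) Proof of Theorem 2

Here $d\ge1$ and $\sum p_k<\infty$. Put

$$a_k=\big\lfloor (K(k)/K(k-1))^{1/2}\big\rfloor,\qquad w_0=1,\qquad w_k=w_{k-1}/a_k .$$

Then $K(k)w_k^2\ge1$ and $a_k^{-d}\le2^dp_k$.

Choose $m$ uniformly in $[0,1]^d$, independently of $U$ and $W$. Let $Q_k$ be the closed cell containing $m$ in the grid of mesh $w_k$. These cells are nested. Let $\pi_k$ be the nearest-point map onto $Q_k$, and let $\Pi$ be the nearest-point map onto the unit ball of $\mathbb R^N$.

Write $x=(x^{(1)},z)\in\mathbb R\times\mathbb R^d$. Fix an integer $q\ge1$ and a number $\kappa\in(0,1]$. For $s=1,\dots,q$ let $\alpha=(s,m)$, and for $k\le t<k+1$ define

$$f^0(t,x)=K(k)\,(0,\ z-\pi_kz),$$

$$f^s(t,x)=f^0(t,x)+\kappa\Big(1-\frac{\operatorname{dist}(z,Q_k)}{w_k}\Big)_+\Pi(x-\alpha).$$

The function $f^s$ vanishes at $\alpha$, and its Lipschitz constant is at most $K(k)+w_k^{-1}+1\le3K(t)$. Moreover $(z-m)^T(z-\pi_kz)\ge\operatorname{dist}(z,Q_k)^2$. Considering separately whether or not this distance exceeds $w_k/2$, we obtain

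$$(x-\alpha)^Tf^s(t,x)\ge\min\Big\{\tfrac14,\ \tfrac\kappa2\|x-\alpha\|,\ \tfrac\kappa2\|x-\alpha\|^2\Big\}.$$

Thus $f^s\in\mathcal F(K)$ for $s\ge1$.

Let $P_s$ be the joint law of $(m,U,y)$ when the loop is applied to $f^s$, for $0\le s\le q$. Let $k\ge1$ and $k\le t<k+1$. Under $P_0$, the delay makes $x(t)$ a function of $U$, $W$ and $Q_{k-1}$. Given these, $Q_k$ is uniform among $a_k^d$ cells. At most $3^d$ cells are at distance less than $w_k$ from a given point. Hence

$$P_0\big(\operatorname{dist}(z(t),Q_k)<w_k\big)\le6^dp_k .$$

The difference $f^s-f^0$ is bounded by $\kappa$ and vanishes off this event. By Girsanov's theorem, the relative entropy of $P_0$ with respect to $P_s$ on any finite time interval is at most

$$\frac12E_0\int_0^\infty\|(f^s-f^0)(t,x(t))\|^2dt\le\frac{\kappa^2}2\Big(1+6^d\sum_kp_k\Big).$$

Pinsker's inequality now bounds the total variation distance between $P_0$ and $P_s$ by $C\kappa$, with $C$ independent of $q$ and $\kappa$. The bound does not depend on the interval, so it holds on the whole time axis.

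For fixed $t$, the events $\{|\hat\alpha^{(1)}(t)-s|<1/2\}$, $s=1,\dots,q$, are disjoint. Therefore

$$\frac1q\sum_{s=1}^qP_s\big(\|\hat\alpha(t)-\alpha\|<1/2\big)\le\frac1q+C\kappa .$$

By Fatou's lemma along integer times, there is a fixed pair $(s,m)$ for which the lower limit in the theorem is at most $1/q+C\kappa$. Take $q$ large and $\kappa$ small. The last assertion follows on taking $\hat\alpha(t)=x(t)$. ∎

### (c) Proof of Proposition 1

Put $\beta=1/R$. The procedures are defined for every $f$, but in the estimates we assume that $f$ is $R$-regular at $F$. In unused time the input is held at a point of $F$.

If $d=0$, then $F$ is a point $x_0$. Hold the input there for a long time, and let $\bar Y$ be the increment of $y$ divided by that time. By (7), the set $H=\{z:\bar Y(x_0-z)\ge\beta/2\}$ has the required properties.

Now let $d\ge1$ and $\theta=1/(20d^2)$. Call an integer $n$ *good* if $p_n\ge n^{-1-\theta}$, and put

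$$\Gamma(n)=\sum_{n^{1-\theta}<k\le n}p_k .$$

Below, $n$ is good and is large in terms of $N$ and $R$. The letters $c,C$ denote positive constants depending only on $N$ and $R$. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$, uniformly in $f$ and in the plates concerned.

For $2\le k\le n$ and $0\le l<n$, let the *slot* $I_{k,l}$ be the time interval of length $1/n$ that begins at $(k-2)(1+1/n)+l/n$. The slots are disjoint, and $I_{k,l}\subset[k-2,k]$. We call $k$ the *round* and $l$ the *track*.

Consecutive slots of a track are separated by exactly one unit of time. A procedure confined to one track can therefore use the output of all its earlier slots. The output of all tracks in round $k$ is available from round $k+2$ on.

**Proposition 2:** Let $Q\subset F$ be a $j$-plate of side at most $\rho=n^{-8}$. Let the integers $a<b\le n$ and the *weight* $\omega$ be as in one of these two cases:

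(i) $j<d$, $\ a\ge n^{1-3\theta}$, $\ b=2da$, $\ \omega=n^{1/(2d)-5\theta-1}$;

(ii) $j=d$, $\ a=\lfloor n^{1-2\theta}\rfloor$, $\ b=n$, $\ \omega=c_0\Gamma(n)/n$, where $c_0=c_0(N,R)\in(0,1]$ is a suitable constant.

There is a procedure, called a *run*, which uses only rounds $a<k\le b$ of one track and keeps the input within $\rho$ of $Q$. It produces an affine function $S$ on $\mathbb R^N$ such that

$$E\,e^{\lambda S(\alpha)}\le e^{\lambda^2R^2\omega}\quad\text{for all }\lambda\ge0,\tag{9}$$

and, outside a negligible event,

$$S\ge\omega/2\quad\text{on }Q.\tag{10}$$

This is proved in (d). Simultaneous runs on different tracks are independent given their plate, and successive runs use fresh noise. Hence (9) holds for a sum $S$ of such functions, with $\omega$ replaced by the total weight $\Omega$. Taking $\lambda=1/(8R^2)$ gives

$$P\big(S(\alpha)>\Omega/4\big)\le\exp\big(-\Omega/(64R^2)\big).\tag{11}$$

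*Step 1: Reduction to a small plate.* To *reduce* a $j$-plate $F'\subset F$ is to produce a closed convex set $H$ and a $j$-plate $Q\subset F'$ of side at most $\rho$ such that, outside a negligible event,

$$\alpha\in H,\qquad H\cap F'\subset Q.$$

To *exclude* $F'$ is to produce a closed convex $H$ with $\alpha\in H$ and $H\cap F'=\emptyset$ outside a negligible event.

We claim that for $0\le j\le d$ there is a constant $C_j$, depending only on $d$, with the following property. Given at least $n^{1-2(d-j)\theta}$ tracks and the rounds $a<k\le C_ja$, where $n^{1-3\theta}\le a\le n/C_j$, one can reduce any $j$-plate in $F$. If $j<d$, one can also exclude it.

We use induction on $j$. A point needs no reduction. For $j\ge1$, cut $F'$ into $m^j$ equal cubes, where $m=\lceil n^\theta\rceil$. This takes $j(m-1)$ cross-sections, each a $(j-1)$-plate.

For large $n$ we can give each cross-section its own set of at least $n^{1-2(d-j+1)\theta}$ tracks. Exclude them all simultaneously, by the induction hypothesis, and intersect the sets obtained. Outside a negligible event the intersection contains $\alpha$ and meets $F'$ in a convex set missing every cross-section. That set lies in one of the small cubes.

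Repeat the operation in that cube, and continue for $\lceil9/\theta\rceil$ passes in all. The side is then at most $2n^{-9}\le\rho$, and the intersection of all the sets obtained gives the reduction. When one operation ends in round $b$, we start the next with $a=2b$, which allows for the delay. Each operation thus multiplies the round number by a bounded factor.

If $j<d$, follow the reduction by a run of type (i) on $Q$ on each available track. The total weight is

$$\Omega\ge n^{1/(2d)-(2d+5)\theta}\ge n^\theta .$$

Let $S$ be the sum of the resulting functions. By (10) and (11), the set $H\cap\{S\le\Omega/4\}$ excludes $F'$. There are at most $n^2$ runs altogether, so the union of the exceptional events is negligible. This proves the claim.

*Step 2: One block.* Reduce $F$ using all $n$ tracks, starting with $a=\lceil n^{1-3\theta}\rceil$. This is finished before round $n^{1-2\theta}/2$. Then make a run of type (ii) on the resulting plate on every track, and add the $n$ functions.

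We call the whole operation the *block* $n$. It takes place within the time interval $[n^{1/2},n]$. It yields a set $H_n$ and an affine function $S_n$ that satisfies (9) with weight $c_0\Gamma(n)$. Outside a negligible event,

$$\alpha\in H_n,\qquad S_n\ge c_0\Gamma(n)/2\quad\text{on }H_n\cap F.\tag{12}$$

*Step 3: Adding blocks.* By (6), the sum of $p_k$ over good $k$ diverges. Let $\Lambda=1/(1-\theta)$, and group the integers $k\ge3$ into the classes $\{k:\Lambda^i<\log k\le\Lambda^{i+1}\}$. From each class containing a good integer, select the largest good integer $n$. Then $\Gamma(n)$ is at least the sum of $p_k$ over the good members of that class.

Choose an integer $q$ with $\Lambda^{q-1}\ge4$, and sort the classes by the residue of $i$ modulo $q$. One residue gives good integers $n_1<n_2<\cdots$ with

$$n_{i+1}\ge n_i^4,\qquad\sum_i\Gamma(n_i)=\infty .$$

The corresponding blocks occupy disjoint time intervals. Discard finitely many, so that the rest begin after $t_0$ and the probabilities that (12) fails sum to less than $\eta/2$. Then perform enough blocks for their total weight $\Omega$ to make the right side of (11) less than $\eta/2$. Put

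$$H=\bigcap_iH_{n_i}\cap\Big\{z:\sum_iS_{n_i}(z)\le\Omega/4\Big\},$$

where $i$ ranges over the blocks performed. By (11) and (12), with probability at least $1-\eta$ this set contains $\alpha$ and misses $F$. Take $t_1$ to be one more than the last $n_i$ used. ∎

### (d) Proof of Proposition 2

*Step 1: The run.* Divide each slot into $J=n^9$ pieces of length $\tau=n^{-10}$. On piece $i$ the input is a constant $x_i$. Let $f_i$ be the time average of $f(t,\cdot)$ over that piece. It satisfies (7), and in round $k$ its Lipschitz constant is at most $RK(k)$.

Divide the output increment over piece $i$ by $\tau$. To the result add, and from it subtract, $\tau^{-1/2}$ times one fresh standard normal vector. This gives

$$Y_i=f_i(x_i)+\sigma u_i,\qquad Y_i'=f_i(x_i)+\sigma v_i,\qquad\sigma^2=2/\tau=2nJ,$$

where all the $u_i$ and $v_i$ are independent standard normal vectors. Only the $Y_i$ will be used to choose inputs. Outside a negligible event, every $u_i$ and $v_i$ has norm at most $n$.

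For $a\le k\le b$ define the convex, continuously differentiable function

$$L_k(z)=\frac1J\sum_i\big(\beta-Y_i^T(x_i-z)\big)_+^2 ,$$

where the sum is over the pieces of rounds $a+1,\dots,k$. Thus $L_a=0$. Put

$$\mu_k=\min_QL_k,\qquad\delta_a=n^{-3},\qquad\delta_k=\max\{\delta_{k-1}/2,\ \mu_k-\mu_{k-1},\ n^{-3}\}.$$

Let $B_k$ be the ball of radius $w_k=\rho K(k)^{-1/2}$ about the origin in the $j$-dimensional subspace parallel to $Q$. Writing $|\cdot|$ for $j$-dimensional volume, put

$$D_k=\{z\in Q:L_k(z)\le\mu_k+\delta_k\},\qquad V_k=|D_k+B_k| .$$

The $J$ inputs of round $k$ are drawn independently from the following law $\nu_k$. Choose an integer $g\ge1$ with probability $2^{-g}$, and then a uniform point of

$$A_g=\{z\in Q:L_{k-1}(z)\le\mu_{k-1}+2^g\delta_{k-1}\}+B_k .$$

When $j=0$, the input is simply the point $Q$.

We show in Steps 2 and 3 that, outside a negligible event,

$$\mu_b\ge n\omega .\tag{13}$$

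For $j=0$ this is immediate, because $\mu_b=(b-a)\beta^2$. In those two steps we assume $j\ge1$.

*Step 2: Either the minimum rises or the volume falls.* For a piece $i$ of round $k$ and a point $z\in Q$, let

$$Z_i(z)=\{x:f_i(x)^T(x-z)\le\beta/2\},$$

$$\psi_i(z)=\min\big\{\beta^2,\ (\beta-Y_i^T(x_i-z))_+^2\big\}.$$

Condition on the earlier rounds. The $\psi_i(z)$ are then independent and lie in $[0,1]$. Since $u_i$ is symmetric,

$$E\,\psi_i(z)\ge\tfrac18\beta^2\nu_k(Z_i(z)).$$

By Hoeffding's inequality, the average of the $\psi_i(z)$ falls below its mean by more than $n^{-3}/2$ with probability at most $e^{-n^3/2}$. Apply this at every point of an $e^{-n^2}$-net of $Q$ with at most $Ce^{jn^2}$ points.

The function $\psi_i$ has Lipschitz constant at most $2\|Y_i\|$, and $\|Y_i\|\le R^2K(n)+\sigma\|u_i\|$. Since $n$ is good, $K(n)\le p_n^{-2n/d}\le n^{3n}$. Passing from the net to all of $Q$ therefore costs less than $n^{-3}/2$ in total for the average and its mean. So, outside a negligible event, for every $k$ and every $z\in Q$,

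$$L_k(z)-L_{k-1}(z)\ge\frac{\beta^2}{8J}\sum_{i\text{ in round }k}\nu_k(Z_i(z))-n^{-3}.\tag{14}$$

For $z\in D_k$ we have

$$\mu_{k-1}\le L_{k-1}(z)\le L_k(z)\le\mu_{k-1}+2\delta_k .\tag{15}$$

Let $r=\delta_k/\delta_{k-1}\ge1/2$, and choose $g\ge1$ with $2r\le2^g\le4r$. By (15), $D_k+B_k\subset A_g$.

By convexity, the level set defining $A_g$ is contained in the dilate of $D_{k-1}$ by the factor $2^g$ about a minimizer of $L_{k-1}$. Also $B_k\subset B_{k-1}$. Hence $|A_g|\le2^{gj}V_{k-1}$, and the density of $\nu_k$ on $D_k+B_k$ is at least $(4r)^{-j-1}/V_{k-1}$.

Apply Lemma 2 of the Appendix to $D_k$, $B_k$ and the component of $f_i$ parallel to $Q$. Its hypothesis holds because $RK(k)w_k^2=R\rho^2\le\beta/2$. We obtain points $z_0,\dots,z_j\in D_k$, the same for all $i$, such that

$$\sum_{s=0}^j\nu_k(Z_i(z_s))\ge c\,r^{-j-1}V_k/V_{k-1}.$$

Sum (14) over these points, and use (15) and $n^{-3}\le\delta_k$. The result is

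$$V_k\le C\delta_k\,(\delta_k/\delta_{k-1})^{j+1}\,V_{k-1}.\tag{16}$$

*Step 3: The minimum must rise.* If $\mu_b\ge n$, then (13) holds, since $\omega\le1$. Otherwise $\delta_k\le n$ for all $k$.

We have $V_a\le(3\rho)^j$ and $V_k\ge|B_k|\ge c\rho^jK(k)^{-j/2}$. When the inequalities (16) are multiplied, the ratios $\delta_k/\delta_{k-1}$ telescope and contribute at most $n^{4N}$. Therefore

$$\prod_{s=a+1}^k(C\delta_s)\ge n^{-5N}(p_1\cdots p_k)^{j/d},\qquad a<k\le b.\tag{17}$$

On the other hand, summing $\delta_k\le\delta_{k-1}/2+(\mu_k-\mu_{k-1})+n^{-3}$ gives

$$\Sigma:=\sum_{k=a+1}^b\delta_k\le2\mu_b+2n^{-2}.\tag{18}$$

In case (i), take $k=b$ in (17). Use $p_s\ge p_n\ge n^{-1-\theta}$ and

$$\frac{jb}{d(b-a)}=\frac{2j}{2d-1}\le1-\frac1{2d}.$$

The inequality of the arithmetic and geometric means gives

$$C\Sigma\ge(b-a)\,n^{-5N/(b-a)}\,p_n^{1-1/(2d)}\ge\tfrac12n^{1/(2d)-4\theta}.$$

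Together with (18), this proves (13).

In case (ii), we have $p_1\cdots p_a\ge n^{-2a}$, so (17) implies

$$\sum_{s=a+1}^k\log(C\delta_s/p_s)\ge-\Theta\quad(a<k\le n),\qquad\Theta=(5N+2a)\log n .$$

Let $a'=\lfloor n^{1-\theta}\rfloor$, so that $a'-a\ge\Theta$ for large $n$. The numbers $\tilde p_s=\min(p_s,p_{a'})$ are non-increasing. Summation by parts and the inequality $\log u\le u-1$ give

$$-\Theta p_{a'}\le\sum_{s=a+1}^n\tilde p_s\log(C\delta_s/p_s)\le C\Sigma-\sum_{s=a+1}^n\tilde p_s .$$

The last sum equals $(a'-a)p_{a'}+\Gamma(n)$. Hence $C\Sigma\ge\Gamma(n)$. Since $\Gamma(n)\ge n^{-1-\theta}$, (18) gives (13) with a suitable $c_0$.

*Step 4: The affine function.* If (13) fails, put $S=0$. Otherwise let $z^*$ minimize $L_b$ on $Q$, and put

$$\ell_i=\big(\beta-Y_i^T(x_i-z^*)\big)_+,\qquad S(z)=\frac{\omega}{J\mu_b}\sum_i\ell_i\big(\beta-(Y_i')^T(x_i-z)\big).$$

Note that $\sum\ell_i^2=J\mu_b$. By (7),

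$$S(\alpha)\le-\frac{\omega\sigma}{J\mu_b}\sum_i\ell_i\,v_i^T(x_i-\alpha).$$

The $v_i$ are independent of all the $x_i$ and $Y_i$. Given the latter, the right side is a centred normal variable with variance at most

$$\frac{\omega^2\sigma^2R^2}{J\mu_b}=\frac{2n\omega^2R^2}{\mu_b}\le2R^2\omega .$$

This proves (9).

Let $\tilde S$ be defined like $S$, with $Y_i$ in place of $Y_i'$. Then $\tilde S(z^*)=\omega$, and the gradient of $\tilde S$ is a positive multiple of $\nabla L_b(z^*)$. Since $z^*$ minimizes $L_b$ on the convex set $Q$, we have $\tilde S\ge\omega$ on $Q$.

There are at most $nJ$ pieces, so $\sum\ell_i\le J(n\mu_b)^{1/2}$. Also $\mu_b\ge n\omega\ge n^{-2}$, and $\|x_i-z\|\le C\rho$ for $z\in Q$. Thus, outside a negligible event, for all $z\in Q$,

$$|S(z)-\tilde S(z)|\le\omega\,(n/\mu_b)^{1/2}\cdot2\sigma n\cdot C\rho\le C\omega n^{-1/2}.$$

This proves (10). ∎

## 4. Concluding remarks

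1. Both theorems hold with noise $G(t)\,dW$, where $G$ is known, non-random and measurable, and $\sigma_0^2I\le GG^T\le\sigma_1^2I$ with $\sigma_0>0$. Indeed, a controller can raise the noise covariance by adding independent noise to the output. So the problem lies between those with noise $\sigma_0\,dW$ and $\sigma_1\,dW$, and each of these reduces to (4) by scaling.

2. For $N\ge2$, letting the delay tend to zero does not restore the theorem of [11] for its full class of functions. Suppose the delay $h(t)$ is bounded away from zero on compact intervals. Choose $t_k\uparrow\infty$, with $t_0=0$ and gaps at most 1, such that the input on $[t_k,t_{k+1})$ depends only on the output before $t_k$. Use these intervals in 3(b), with $a_k=2^k$ and with $w_k^{-2}$ in place of $K(k)$. The same argument defeats every loop.

3. The construction in 3(b) works for any non-decreasing $K$ with $\sum p_k<\infty$. The proof of Theorem 1 does use log-convexity, and we have not found the exact criterion for irregular $K$.

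4. The loop of Theorem 1 switches its input increasingly fast, and we claim no useful rate of convergence for it. Its purpose is to locate the limit of what delayed feedback can do.

## Appendix

We prove here the two lemmas used in section 3.

**Lemma 1:** For $h=1$, conditions (5) and (6) are equivalent.

*Proof:* Since $\log K$ is convex and vanishes at 0, the function $K(t)^{-d/(2t)}$ is non-increasing. Thus (5) is equivalent to divergence of

$$\sum_kK(k)^{-d/(2k)}=\sum_k(p_1\cdots p_k)^{1/k}.$$

This sum is at least $\sum p_k$, because the $p_k$ are non-increasing. Carleman's inequality [4], valid for all positive sequences, says that it is at most $e\sum p_k$. ∎

**Lemma 2:** Let $j\ge1$, let $D\subset\mathbb R^j$ be compact and convex with non-empty interior, and let $B$ be the closed ball of radius $w$ about 0. There are points $z_0,\dots,z_j\in D$ with the following property. For every $\beta>0$ and every $\phi:D+B\to\mathbb R^j$ with Lipschitz constant at most $\beta/(2w^2)$, the set

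$$Z=\Big\{x\in D+B:\ \min_s\phi(x)^T(x-z_s)\le\beta/2\Big\}$$

satisfies $|Z|\ge\frac12(4j)^{-j}|D+B|$.

*Proof:* Let the $z_s$ be the vertices of a simplex $\Delta$ of largest volume in $D$. By maximality, all barycentric coordinates of a point of $D$ are at most 1. Hence $D$ lies in a translate of $-j\Delta$. As $B$ is symmetric,

$$|D+B|\le j^j|\Delta+B|.\tag{19}$$

For $u\in\Delta$ and $v\in B$ we have $(\phi(u+v)-\phi(u-v))^Tv\le\beta$. So at least one of the points $x=u\pm v$ satisfies $\phi(x)^T(x-u)\le\beta/2$. Since $u$ is a convex combination of the $z_s$, that point lies in $Z$. If $u$ and $v$ are independent and uniform on $\Delta$ and $B$, it follows by symmetry that $P(u+v\in Z)\ge1/2$.

The density of $u+v$ is $\chi(x)/(|\Delta||B|)$, where $\chi(x)=|\Delta\cap(x-B)|$. We bound it by an argument of Rogers–Shephard type [10]. For $x'\in\Delta+B$, choose $u'\in\Delta\cap(x'-B)$. By convexity,

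$$\Delta\cap\big(\tfrac12(x+x')-B\big)\supset\tfrac12\big(\Delta\cap(x-B)\big)+\tfrac12u' .$$

Thus $\chi\ge2^{-j}\chi(x)$ throughout $\frac12(x+\Delta+B)$. Integrating gives

$$|\Delta||B|\ge4^{-j}\chi(x)\,|\Delta+B| .$$

The density is therefore at most $4^j/|\Delta+B|$, and so $|Z|\ge\frac12\,4^{-j}|\Delta+B|$. Now apply (19). ∎

## References

1. ADIBI, A., DAL FABBRO, N., SCHENATO, L., KULKARNI, S., POOR, H. V., PAPPAS, G. J., HASSANI, H. AND MITRA, A. Stochastic approximation with delayed updates: finite-time rates under Markovian sampling. arXiv:2402.11800, 2024.

2. ANAGNOSTIDES, I., FARINA, G., SANDHOLM, T. AND ZHANG, B. H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

3. BUBECK, S. AND MIKULINCER, D. How to trap a gradient flow. arXiv:2001.02968, 2020.

4. CARLEMAN, T. *Les fonctions quasi analytiques*. Gauthier-Villars, Paris, 1926.

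5. CHEN, H.-F. *Stochastic Approximation and Its Applications*. Kluwer, Dordrecht, 2002.

6. LEINER, J., DUAN, B., WASSERMAN, L. AND RAMDAS, A. Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*, 2025, **120**, 135–146.

7. NEMIROVSKI, A., ONN, S. AND ROTHBLUM, U. G. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010, **35**, 52–78.

8. REDDER, A., RAMASWAMY, A. AND KARL, H. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.

9. ROBBINS, H. AND MONRO, S. A stochastic approximation method. *Ann. Math. Statist.*, 1951, **22**, 400–407.

10. ROGERS, C. A. AND SHEPHARD, G. C. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 1958, **33**, 270–281.

11. SEN, P. AND ATHREYA, K. B. On stochastic approximation procedures in continuous time. Indian Institute of Science, Bangalore (received October 1977).

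12. TSITSIKLIS, J. N., BERTSEKAS, D. P. AND ATHANS, M. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automat. Control*, 1986, **31**, 803–812.

13. XIE, L.-L. AND GUO, L. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control*, 2000, **45**, 2203–2217.

14. ZHOU, Z., MERTIKOPOULOS, P., BAMBOS, N., GLYNN, P. W. AND YE, Y. Distributed stochastic optimization with large delays. arXiv:2107.02919, 2021.
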